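# Counting the Capped Surge Maps Needed to Balance the Charging of a Ride-Hailing Electric Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical charging game of Maljkovic, Nilsson and Geroliminis, an operator steers its drivers to a prescribed distribution over stations with either one common vector of surge prices or one vector per driver. We ask how many distinct vectors, or *surge maps*, exact tracking requires in the worst case when surge prices are capped. Driver preferences are assumed bounded, the cap is high enough to redirect any single driver, and ties favor the operator. Our bounds depend on the cap only through an integer $L\ge1$, the number of price levels that it leaves room for. With $m\ge 2$ stations, the answer is exactly $\lceil (m-1)/L\rceil$. With arbitrarily many stations and $N$ drivers, each able to reach at most $d+1$ of them, it is $(1+o(1))\,d\ln N/c_L$, provided that $\ln N=o(d)$ and $dL=N^{o(1)}$. The constant $c_L$ grows from $(\ln2)^2$ to $\pi^2/6$, so in this range a higher cap saves less than a factor $3.43$ asymptotically. Maps drawn at random before the fleet is seen attain this bound. If reachability is given by distance in an undirected planar road network, $17d$ maps suffice for any fleet size, while some trees require $d/(e(1+\ln L))$.

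## I. Introduction

A ride-hailing company that wants to spread its electric vehicles over charging stations has to persuade their drivers. Surge pricing is a natural tool for this, but it is limited in two ways. Passengers reject very high fares, and drivers object to being offered different prices than their colleagues. The two limits conflict. A common surge that draws drivers from a first station to a second must be exceeded at a third station if other drivers are to leave the second, and such increments accumulate.

Both limits appear in the hierarchical pricing game of Maljkovic, Nilsson and Geroliminis [1]. Its upper level decides how many vehicles each company sends to each station. Its lower level first tries to track these numbers with one surge vector for the whole fleet, and otherwise gives each driver a personal vector. The authors observe that some of the resulting prices are large and that an upper bound could destroy exact tracking. We study the range between their two schemes: *under a cap, how many different surge vectors does exact tracking need?*

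Several lines of work are close to this question. Later papers on the same model treat the computation and learning of upper-level prices [2], [3]. Uncapped common prices are equilibrium prices of a matching market [4], [5], a view applied to surge pricing in [6]. Driver positioning incentives are studied in [7], and revenue maximization with few distinct prices in [8].

Our methods are closer to superimposed codes [9], Bloom filters [10] and group testing [11], [12], where the constant $(\ln 2)^2$ is familiar. They are also related to poset dimension, where Füredi and Kahn [13] proved an upper bound of order $d\log N$ and Erdős, Kierstead and Trotter [14] obtained lower bounds from random instances. Dimension with a bounded number of levels is studied in [15]. The Euler product that underlies our constant $\pi^2/6$ occurs in the dimension bounds of [16].

These lower bounds do not transfer directly to pricing. The operator has to match only the *number* of drivers at each station, so it can exchange drivers along cycles. Acyclic instances prevent this, but they come with an ordering of the stations that the prices can exploit. Our main technical step shows that, in a suitable instance, this ordering does not even improve the leading constant. A related fact for a single directed cut was proved in [17], and we borrow from [18] the idea of mixing many length scales to hide an ordering.

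To our knowledge, the question has not been studied before. Under the assumptions of Section II, the contributions are the following.

- For $m\ge2$ stations, we show that the worst-case number of maps is exactly $\lceil(m-1)/L\rceil$.
- For $N$ drivers who each reach at most $d+1$ stations, we determine the worst case asymptotically, including its dependence on the cap, when $\ln N=o(d)$ and $dL=N^{o(1)}$. In this range, knowing the fleet when designing the maps gives no first-order advantage in the worst case.
- For undirected planar road networks, we show that the worst case is linear in $d$, up to a factor $O(1+\ln L)$.

Section II gives the model and a combinatorial reformulation. Section III treats unrestricted reach, Section IV bounded reach, and Section V road networks. Section VI lists what remains open.

### A. Notation

For a vector $x$ and an index set $T$, let $x(T)=\sum_{j\in T}x_j$. The $i$-th smallest entry of $x$ is $x_{(i)}$. The $i$-th iterate of a function $\varphi$ is $\varphi^i$. Lists may contain repetitions, which are counted with multiplicity.

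## II. System model

We consider one company with a set $\mathcal V$ of $N$ drivers and a set $\mathcal M=\{0,\dots,m-1\}$ of stations. Driver $v$ can reach a nonempty set $R_v\subseteq\mathcal M$. An *assignment* is a map $\mu$ with $\mu(v)\in R_v$, and its *counts* are the numbers $|\mu^{-1}(j)|$.

The upper level supplies a target $n\in\mathbb Z_+^{\mathcal M}$. As in [1, Theorem 4], we assume that some assignment has counts $n$. We call an instance *admissible* if, in addition,

$$n(T)\le|\{v:R_v\cap T\ne\emptyset\}|-|T|\qquad\text{for all }\emptyset\neq T\subsetneq\mathcal M. \tag{1}$$

In that case $n/N$ lies in the upper-level decision set of [1, Proposition 1].

### A. Driver's objective

Let $\rho\in\mathbb R_+^{\mathcal M}$ be the surge vector offered to a driver, measured from the minimal surge prices of [1]. The driver's cost at station $j\in R_v$ has the form

$$J^v(j,\rho)=a_{vj}-b_{vj}\rho_j,\qquad b_{vj}>0.$$

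Here $a_{vj}$ collects the charging cost and the negative expected revenue, and $b_{vj}$ is the entry $(H_v)_{jj}$ of [1]. A *best response* is a minimizer of this cost over $R_v$.

**Assumption 1.** There are constants $\Delta>0$ and $\kappa\ge1$ such that, for all $v$ and all $j,k\in R_v$,

$$a_{vj}-a_{vk}\le\Delta\, b_{vj},\qquad b_{vk}\le\kappa\, b_{vj}.$$

Every instance satisfies this for some $\Delta$ and $\kappa$. Put $\varphi(s)=\kappa s+\Delta$. Then

$$J^v(j,\rho)-J^v(k,\rho)\le b_{vj}\big(\varphi(\rho_k)-\rho_j\big)\qquad\text{for }j,k\in R_v. \tag{2}$$

### B. Operator's objective

Fix a cap $\bar\rho\ge\Delta$. A *surge map* is a vector in $[0,\bar\rho]^{\mathcal M}$. The operator decides which map each driver is offered.

**Definition 1.** The maps $\rho^1,\dots,\rho^K$ *implement* an instance if there is an assignment $\mu$ with counts $n$ such that each $\mu(v)$ is a best response of $v$ to at least one of the maps.

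Thus the tracking cost of [1] must be zero, and ties are resolved in the operator's favor, as in the two lower-level programs of [1]. By (2), offering $\Delta$ at $\mu(v)$ and zero elsewhere makes $\mu(v)$ a best response. Hence $\min\{N,m\}$ maps always suffice.

### C. Problem formulation

For fixed $\Delta,\kappa,\bar\rho$, we seek the least number of maps that suffices for every instance of a given class. Define

$$s_\ell=\varphi^\ell(0),\qquad L=\max\{\ell:s_\ell\le\bar\rho\}\ge1.$$

If $\kappa=1$, then $L=\lfloor\bar\rho/\Delta\rfloor$. If $\kappa>1$, then $L=\lfloor\log_\kappa(1+(\kappa-1)\bar\rho/\Delta)\rfloor$.

**Definition 2.** A *level function* is a map $h:\mathcal M\to\{0,\dots,L\}$. A *request* is a pair $(j,S)$ with *head* $j\in\mathcal M$ and $S\subseteq\mathcal M\setminus\{j\}$. It is *ascending* if $k<j$ for all $k\in S$. The function $h$ *serves* it if $h(k)<h(j)$ for all $k\in S$. A family of level functions serves it if some member does.

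A list $\mathcal Q$ of requests defines an instance $I(\mathcal Q)$. Each request $(j,S)$ contributes a driver $v$ with $R_v=S\cup\{j\}$ and

$$(a_{vj},b_{vj})=(\Delta,1),\qquad (a_{vk},b_{vk})=(0,\kappa)\quad\text{for }k\in S. \tag{3}$$

The target $n_j$ is the number of requests with head $j$. Assumption 1 holds for this instance. We write $\mathcal Q^+$ for $\mathcal Q$ extended by one request $(j,\{k\})$ for each ordered pair of distinct stations.

**Proposition 1.** *Let $m\ge2$, and let $\mathcal Q$ be a list of ascending requests.*

1. *In any instance, if $\mu$ has counts $n$ and $K$ level functions serve all the requests $(\mu(v),R_v\setminus\{\mu(v)\})$, then $K$ maps implement the instance.*
2. *If $K$ maps implement $I(\mathcal Q)$, then some $K$ level functions serve all of $\mathcal Q$.*
3. *The instance $I(\mathcal Q^+)$ is admissible. If $K$ maps implement it, then some $K$ level functions leave fewer than $m^3$ requests of $\mathcal Q$ unserved.*

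*Proof.* For part 1, turn each $h$ into the map $\rho_k=s_{h(k)}$. If $h(j)>h(k)$, then $\rho_j\ge\varphi(\rho_k)$, and (2) applies.

For the other parts, turn each map $\rho$ into the level function $h(k)=\max\{\ell:s_\ell\le\rho_k\}$. If the head $j$ is a best response of the driver (3), then $\rho_j\ge\varphi(\rho_k)\ge s_{h(k)+1}$ for all $k\in S$. Hence $h$ serves the request. It remains to count the drivers of $\mathcal Q$ who are not assigned to their heads.

Every assignment with counts $n$ satisfies

$$\sum_v\big(\mu(v)-\operatorname{head}(v)\big)=0.$$

A driver of $\mathcal Q$ contributes $0$ if assigned to its head, and at most $-1$ otherwise. This proves part 2. In $I(\mathcal Q^+)$, the added drivers contribute at most $m(m-1)^2<m^3$ in total, which gives the bound in part 3.

Finally, a nonempty proper set $T$ is reached by the $n(T)$ drivers with head in $T$. It is also reached by $|T|(m-|T|)\ge|T|$ added drivers with head outside $T$. This proves (1). ∎

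## III. Surge maps – unrestricted reach

We first bound the prices that a single vector needs. The existence statement below is a version of equilibrium existence in matching markets [4], [5]. We include a proof because we need reachability constraints and a bound on every entry.

**Lemma 1.** *Let $\mu$ assign a set $\mathcal W$ of drivers to a nonempty set $G$ of stations, and let $f\ge0$. There are $\rho\in\mathbb R^G$ and an assignment $\mu':\mathcal W\to G$ with the same counts as $\mu$ such that each $\mu'(v)$ minimizes $J^v(\cdot,\rho)$ over $R_v\cap G$, and*

$$f\le\rho_{(i)}\le\varphi^{i-1}(f)\qquad\text{for }1\le i\le|G|.$$

*Proof.* Let $\nu$ be the counts of $\mu$. Put $\eta=1/(|G|+1)$ and $B=\varphi^{|G|}(f)$.

Consider an auxiliary game. Each driver chooses a probability distribution on $R_v\cap G$ to minimize its expected cost, and $\sigma$ denotes the sum of these distributions. A further player chooses $\rho\in[f,B]^G$ to maximize $\sum_j\rho_j(\nu_j-\eta-\sigma_j)$. The strategy sets are compact and convex, and each payoff is continuous and affine in the player's own strategy. By Kakutani's theorem there is an equilibrium. It satisfies

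$$\rho_j>f\ \Rightarrow\ \sigma_j\le\nu_j-\eta,\qquad\quad \rho_j<B\ \Rightarrow\ \sigma_j\ge\nu_j-\eta. \tag{4}$$

Since $\sigma(G)=\nu(G)$, the first implication forces $\rho_{(1)}=f$.

Suppose that $\rho_{(i+1)}>\varphi(\rho_{(i)})$ for some $i$, and let $T=\{j:\rho_j\ge\rho_{(i+1)}\}$. By (2), a driver with $\mu(v)\in T$ strictly prefers $\mu(v)$ to every reachable station of $G\setminus T$. Hence $\sigma(T)\ge\nu(T)$. This contradicts (4), because all prices in $T$ exceed $f$.

It follows that $\rho_{(i)}\le\varphi^{i-1}(f)<B$ for all $i$, and so $\sigma_j\ge\nu_j-\eta$ for all $j$. For each $T\subseteq G$, the number of drivers who have a minimizer in $T$ is at least $\sigma(T)>\nu(T)-1$. Being an integer, it is at least $\nu(T)$. Hall's theorem, applied with $\nu_j$ copies of each station $j$, gives $\mu'$. ∎

**Theorem 1.** *Every instance with $m\ge2$ stations can be implemented by $\lceil(m-1)/L\rceil$ maps. For all $m\ge 2$ and all $\Delta,\kappa,\bar\rho$, some admissible instance needs this many.*

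*Proof.* Apply Lemma 1 to all drivers and stations with $f=0$, and call the result $(\rho,\mu)$. Let $G_1$ consist of the $\min\{m,L+1\}$ stations with the lowest prices. These prices are at most $s_L\le\bar\rho$. Offer the map $(\min\{\rho_j,\bar\rho\})_j$ to the drivers assigned to $G_1$. The surge at their own station is unchanged and no other surge has increased, so their assignment remains a best response.

Split the remaining stations into $\lceil(m-1)/L\rceil-1$ groups of at most $L$ stations. For each group $G$, apply Lemma 1 to the drivers $\mu^{-1}(G)$ with $f=\Delta$. The resulting prices lie in $[\Delta,s_L]$. Extend them by zero outside $G$. By (2), none of these drivers gains by leaving $G$. The counts within each group are preserved, which proves the upper bound.

For the lower bound, let $\mathcal Q$ contain $m^3$ copies of $(j,\{0,\dots,j-1\})$ for each $j=1,\dots,m-1$. If $K$ maps implement $I(\mathcal Q^+)$, then by Proposition 1 some $K$ level functions serve all $m-1$ distinct requests. A function that serves those with heads $j_1<\dots<j_r$ satisfies $h(0)<h(j_1)<\dots<h(j_r)$, so $r\le L$. Hence $KL\ge m-1$. ∎

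**Remark 1.** One map suffices whenever $\bar\rho\ge s_{m-1}$. In particular, the uncapped common-price program of [1] always has optimal value zero. A positive value can arise only from a cap or from a different treatment of ties.

## IV. Surge maps – bounded reach

A vehicle with a low battery reaches only some of the stations. Let $K^*(N,d)$ be the least number of maps that suffices for every instance with at most $N$ drivers and $|R_v|\le d+1$ for all $v$, where $d\ge1$. The number of stations is unrestricted.

### A. The value of a price level

For $x>0$, let

$$g(x)=-\ln(1-e^{-x})=\sum_{k\ge1}\frac{e^{-kx}}k.$$

This function is positive, decreasing and convex, and its integral over $(0,\infty)$ is $\sum_k k^{-2}=\pi^2/6$.

**Definition 3.** Let $c_L$ be the supremum of the areas of staircases with $L$ steps under $g$:

$$c_L=\sup_{0=x_0<x_1<\dots<x_L}\ \sum_{i=1}^L(x_i-x_{i-1})\,g(x_i). \tag{5}$$

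These are lower Riemann sums, so $c_L$ is nondecreasing and tends to $\pi^2/6$.

Substituting $u=e^{-x}$ gives $c_1=\max_{0<u<1}\ln u\,\ln(1-u)$. The derivative of this product has the sign of $(1-u)\ln(1-u)-u\ln u$. The latter is strictly concave on $(0,1/2)$ and vanishes at both ends, so it is positive there. By symmetry the maximum is at $u=1/2$, and $c_1=(\ln2)^2$.

### B. Maps drawn in advance

We use three facts on negative association from [19]. The entries of a uniformly permuted vector are negatively associated. Independent negatively associated families are jointly negatively associated. Increasing events that depend on disjoint subsets of such a family satisfy $\Pr(\bigcap_t F_t)\le\prod_t\Pr(F_t)$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, such that for $d,N\ge C$,*

$$K^*(N,d)\le(1+\varepsilon)\frac{d\ln N}{c_L}.$$

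*The maps can be drawn at random knowing only the stations and $N,d,\Delta,\kappa,\bar\rho$. They then implement any fixed instance of the class with probability at least $1-N^{-\varepsilon/2}$.*

*Proof.* Choose $L_0$ with $c_{L_0}\ge(1-\varepsilon/10)\pi^2/6$. For each $r\le L_0$, fix a staircase with $r$ steps and area at least $(1-\varepsilon/10)c_r$. We use the one with $r=\min\{L,L_0\}$. Let $x_1<\dots<x_r$ be its points, and let $\gamma\ge(1-\varepsilon/5)c_L$ be its area. Only finitely many staircases occur, so the estimates below are uniform in $L$.

Put

$$K=\Big\lfloor(1+\varepsilon)\frac{d\ln N}{c_L}\Big\rfloor,\qquad k_i=\Big\lfloor(x_i-x_{i-1})\frac Kd\Big\rfloor.$$

For $d\ge x_r$, there is a word of length $K$ with $k_i$ entries equal to $r+1-i$ for each $i$, and all other entries zero. For every station $k$, let $(h_1(k),\dots,h_K(k))$ be an independent uniform permutation of this word.

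Fix a request $(j,S)$ with $|S|\le d$, and condition on the word of $j$. For each $t$ with $h_t(j)\ge1$, let $F_t$ be the event that $h_t(k)\ge h_t(j)$ for some $k\in S$. If $h_t(j)=r+1-i$, then each $k\in S$ causes this event with probability $(k_1+\dots+k_i)/K\le x_i/d$. Therefore

$$\Pr(F_t)\le1-(1-x_i/d)^d.$$

The events $F_t$ are increasing and depend on disjoint subsets of the negatively associated family $(h_t(k))_{t\le K,\,k\in S}$. As $d,N\to\infty$, the probability that the request is unserved is thus at most

$$\prod_{i=1}^r\big(1-(1-x_i/d)^d\big)^{k_i}=\exp\Big(-(1-o(1))\frac{\gamma K}{d}\Big).$$

Since $(1-\varepsilon/5)(1+\varepsilon)\ge1+3\varepsilon/5$, this is at most $N^{-1-\varepsilon/2}$ when $C$ is large. Fix any assignment with counts $n$, take a union bound over its requests, and apply part 1 of Proposition 1. ∎

### C. A hard distribution of requests

Let $m=2^q$, and identify the stations with the binary strings of length $q$ in lexicographic order. For a station $j$ and a position $i$, let $A_i(j)$ and $B_i(j)$ be the sets of strings with prefixes $j_1\cdots j_{i-1}0$ and $j_1\cdots j_{i-1}1$, respectively. The sets $A_i(j)$ with $j_i=1$ partition the stations that precede $j$.

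Requests that draw $S$ from just one of these sets are easy, since the $q$ functions $h(k)=k_i$ serve all of them. We will draw from all the sets at once. The next lemma shows that, for most stations and most positions, the station's own level is nearly as common in $A_i(j)$ as in $B_i(j)$. Throughout, $\delta\in(0,1/100]$ is fixed.

**Definition 4.** Let $h$ be a level function, let $j$ be a station, and let $E=h^{-1}(h(j))$. A position $i$ is *balanced* for $(h,j)$ if $j_i=1$ and

$$|E\cap B_i(j)|\le(1+\delta)\,|E\cap A_i(j)|.$$

The station $j$ is *regular* for $h$ if it has at least $(1-\delta)q/2$ balanced positions and at most $(1+\delta)q/2$ ones.

**Lemma 2.** *There is $\theta>0$, depending only on $\delta$, such that for every level function the fraction of stations that are not regular is at most $(L+3)e^{-\theta q}$.*

*Proof.* Fix a nonempty level set $E$ and a station $j\in E$. Among the strings of $E$ with prefix $j_1\cdots j_{i-1}$, let $p_i$ be the fraction whose next bit is $j_i$. Then $\prod_ip_i=1/|E|$.

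Generate a random string by choosing each successive bit with probability proportional to the square root of its fraction. The probability of obtaining $j$ is

$$w(j)=\prod_{i=1}^q\frac{\sqrt{p_i}}{\sqrt{p_i}+\sqrt{1-p_i}}.$$

Every denominator is at most $\sqrt2$. If $j_i=1$ and $i$ is not balanced, then $p_i>(1+\delta)/(2+\delta)>1/2$. The denominator is then at most $\beta\sqrt2$, where $\beta<1$ depends only on $\delta$. If $j$ has at least $\delta q/4$ such positions, it follows that

$$w(j)\ge|E|^{-1/2}\,2^{-q/2}\,\beta^{-\delta q/4}\ge2^{-q}\beta^{-\delta q/4}.$$

Since $\sum_{j\in E} w(j)=1$, each of the at most $L+1$ level sets contains at most $2^q\beta^{\delta q/4}$ such stations.

By Hoeffding's inequality, the fraction of strings whose number of ones differs from $q/2$ by more than $\delta q/4$ is at most $2e^{-\delta^2q/8}$. All remaining stations are regular. Take $\theta=\min\{\delta^2/8,\ (\delta/4)\ln(1/\beta)\}$. ∎

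Put $\lambda=(1-2\delta)d$, and define a random ascending request in three steps.

1. Choose the head $j$ uniformly.
2. Independently for each $i$ with $j_i=1$, draw a Poisson number, with mean $2\lambda/q$, of independent uniform elements of $A_i(j)$. Let $S'$ be the set of all stations drawn.
3. Output $(j,S')$ if $|S'|\le d$, and $(j,\emptyset)$ otherwise.

We use Harris's inequality [20]: increasing events of independent binary variables satisfy $\Pr(\bigcap_t F_t)\ge\prod_t\Pr(F_t)$. It plays a similar role in the group testing lower bound of [12].

**Proposition 2.** *Suppose that $d$ is sufficiently large in terms of $\delta$, that $K\ge1$, and that $K(L+3)e^{-\theta q}\le\delta/4$. Then any $K$ level functions leave the random request unserved with probability at least*

$$\frac\delta2\Big(e^{-(1+9\delta)c_LK/d}-e^{-\delta^2d/2}\Big).$$

*Proof.* We first consider one level function $h$. For $j_i=1$, let $u_i(j)$ be the fraction of stations $k\in A_i(j)$ with $h(k)\ge h(j)$. This fraction is positive when $i$ is balanced. Given $j$, the number of draws with level at least $h(j)$ is Poisson with mean

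$$X=\frac{2\lambda}q\sum_{i:\,j_i=1}u_i(j).$$

Put $\lambda'=(1-\delta)\lambda$ and define, for every $j$,

$$W_h(j)=\frac2{(1-\delta)q}\sum_{i\text{ balanced}}g\big(\lambda'u_i(j)\big).$$

If $j$ is regular, then $X$ is at least the average of $\lambda'u_i(j)$ over the balanced positions. Since $g$ is decreasing and convex, $g(X)\le W_h(j)$. Thus, for regular $j$,

$$\Pr\big(h\text{ does not serve }(j,S')\mid j\big)=1-e^{-X}=e^{-g(X)}\ge e^{-W_h(j)}. \tag{6}$$

Next we bound the mean of $W_h$. Fix a position $i$ and a prefix of length $i-1$. Let $A$ and $B$ be the sets of strings that continue this prefix with $0$ and with $1$. Let $\alpha_\ell$ be the fraction of $A$ at level $\ell$, and put $U_\ell=\alpha_\ell+\dots+\alpha_L$.

By Definition 4, position $i$ is balanced for at most $(1+\delta)\alpha_\ell|A|$ stations of $B$ at level $\ell$. Each of them has $u_i(j)=U_\ell$. Therefore

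$$\sum_{j\in B:\ i\text{ balanced}}g\big(\lambda'u_i(j)\big)\le(1+\delta)|A|\sum_{\ell:\,\alpha_\ell>0}\alpha_\ell\,g(\lambda'U_\ell).$$

The numbers $\lambda'U_\ell$ with $\ell\ge1$ and $\alpha_\ell>0$ are the points of a staircase with at most $L$ steps, of widths $\lambda'\alpha_\ell$. By (5), these levels contribute at most $c_L/\lambda'$ to the last sum. Level zero contributes at most $g(\lambda')$, because $U_0=1$. For large $d$ we have $\lambda'g(\lambda')\le\delta c_1\le\delta c_L$.

For each $i$, the sizes $|A|$ add up to $2^{q-1}$ over all prefixes. Summing over prefixes and positions, and using $\delta\le1/100$, we obtain

$$\mathbb E\,W_h(j)\le\frac{(1+\delta)^2}{(1-\delta)^2(1-2\delta)}\cdot\frac{c_L}d\le(1+7\delta)\frac{c_L}d. \tag{7}$$

Now consider $h_1,\dots,h_K$. By (7) and Markov's inequality, at least a fraction $\delta/(1+\delta)$ of the stations satisfy

$$\sum_tW_{h_t}(j)\le(1+9\delta)\frac{c_LK}d. \tag{8}$$

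By Lemma 2, at most a fraction $\delta/4$ fail to be regular for some $h_t$. Hence at least a fraction $\delta/2$ satisfy (8) and are regular for every $h_t$. Fix such a station $j$.

The events $\{k\in S'\}$ are independent, by Poisson splitting. The event that $h_t$ does not serve $(j,S')$ is increasing in $S'$. Harris's inequality, (6) and (8) show that no $h_t$ serves $(j,S')$ with probability at least $e^{-(1+9\delta)c_LK/d}$.

Finally, the total number of draws is Poisson with mean at most $(1+\delta)\lambda\le(1-\delta)d$. The Chernoff bound gives

$$\Pr(|S'|>d\mid j)\le e^{d(\delta+\ln(1-\delta))}\le e^{-\delta^2d/2}.$$

Subtracting this probability completes the proof. ∎

### D. The matching lower bound

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, such that if $d\ge C\ln N$ and $N\ge(2dL)^C$, then*

$$K^*(N,d)\ge(1-\varepsilon)\frac{d\ln N}{c_L}.$$

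*The bound holds already for admissible instances.*

*Proof.* Put $\delta=\varepsilon/100$ and $K=\lfloor(1-\varepsilon)d\ln N/c_L\rfloor$. We construct an admissible instance that $K$ maps cannot implement. When $C$ is large, both $N$ and $d$ are large, and $1\le K\le d^2$.

Let $q$ be the least positive integer with $d^2(L+3)e^{-\theta q}\le\delta/4$. Then $m=2^q\le(2dL)^{C_1}$, where $C_1$ depends only on $\varepsilon$.

We have $(1+9\delta)(1-\varepsilon)\le1-0.9\varepsilon$. Also, $e^{-\delta^2d/2}\le N^{-2}$ if $C\ge4/\delta^2$. By Proposition 2, any fixed $K$ level functions leave the random request unserved with probability at least

$$\frac\delta2\big(N^{-1+0.9\varepsilon}-N^{-2}\big).$$

Let $\mathcal Q$ consist of $\lfloor N/2\rfloor$ independent random requests. For fixed level functions, the number of unserved requests is binomial, with mean at least $N^{\varepsilon/2}$ when $C$ is large. By the Chernoff bound, it is below $N^{\varepsilon/2}/2$ with probability at most $\exp(-N^{\varepsilon/2}/8)$.

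There are $(L+1)^{Km}$ choices of $K$ level functions. Since $N\ge(2dL)^C$, a sufficiently large $C$ ensures that

$$N^{\varepsilon/2}>\max\{8Km\ln(L+1),\ 2m^3\}.$$

By a union bound, there is a list $\mathcal Q$ of which every choice leaves at least $m^3$ requests unserved.

The instance $I(\mathcal Q^+)$ has at most $N/2+m^2\le N$ drivers, and each of them reaches at most $d+1$ stations. By part 3 of Proposition 1, it is admissible and cannot be implemented by $K$ maps. ∎

Theorems 2 and 3 together give the main result.

**Corollary 1.** *If $N\to\infty$ with $\ln N=o(d)$ and $dL=N^{o(1)}$, then*

$$K^*(N,d)=(1+o(1))\,\frac{d\ln N}{c_L}.$$

**Remark 2.** The coefficient $1/c_L$ is about $2.081$ at the lowest cap $\bar\rho=\Delta$, and it never falls below $6/\pi^2\approx0.608$. The ratio of these values is less than $3.43$. For fixed $\Delta$ and fixed $\kappa>1$, the corollary covers all caps of size $\exp(N^{o(1)})$. This contrasts with Theorem 1, where doubling $L$ roughly halves the number of maps.

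## V. Case study – planar road networks

In the case study of [1], a station is reachable if its shortest-path distance is within the vehicle's remaining range. We call an instance *planar* if its sets $R_v$ arise in this way from a connected undirected planar graph with positive edge lengths. Stations occupy distinct vertices, and every driver has a vertex and a range of its own.

The upper bound below adapts the sampling argument of Clarkson and Shor [21]. Colorings of this kind are known for discs in the plane [22].

**Theorem 4.** *Let $d\ge1$. Every planar instance with $|R_v|\le d+1$ for all $v$ can be implemented by $17d$ maps. For all $\Delta,\kappa,\bar\rho$, some such instance on a tree needs at least $d/(e(1+\ln L))$ maps.*

*Proof.* For the upper bound, join two stations in a *conflict graph* if some driver reaches both. We show that every set $U$ of stations spans at most $3ed|U|$ conflict edges.

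Form $Z\subseteq U$ by keeping each station independently with probability $1/d$. If $Z\neq\emptyset$, assign every vertex of the road network to its nearest station in $Z$, breaking ties by the smallest index. Each resulting cell is connected, because it contains the shortest paths from its vertices to its station. Contracting the cells gives a planar graph, so at most $3|Z|$ pairs of cells are adjacent.

Suppose that $R_v\cap Z=\{j,k\}$, and let $w$ lie on a shortest path from the driver to $j$. The station of $Z$ nearest to $w$ is no farther from the driver than $j$ is, so it is $j$ or $k$. The same holds along a shortest path to $k$. The two paths join $j$ to $k$ within their two cells, which are therefore adjacent.

For each conflict edge $\{j,k\}$ in $U$, fix a driver $v$ who reaches both ends. Then $R_v\cap Z=\{j,k\}$ with probability at least $d^{-2}(1-1/d)^{d-1}\ge1/(ed^2)$, where $0^0=1$. Since $\mathbb E|Z|=|U|/d$, the claimed edge bound follows.

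Every nonempty induced subgraph of the conflict graph thus has a vertex of degree at most $6ed<17d$. Hence the graph has a proper coloring with $17d$ colors. The indicator function of the color class of $\mu(v)$ serves the request $(\mu(v),R_v\setminus\{\mu(v)\})$. Part 1 of Proposition 1 gives the upper bound.

For the lower bound, take the complete binary tree on the strings of length at most $d$, with edges of length one, and put $m=2^d$. Give its inner vertices $u$ the numbers $\iota(u)\in\{1,\dots,m-1\}$ in in-order. Thus the inner vertices with prefix $u0$ precede $u$, and those with prefix $u1$ follow it. Place station $0$ at the root. Attach station $\iota(u)$ to $u$ by a new edge of length $|u|+\iota(u)/m$.

From any leaf of the binary tree, station $0$ is at distance $d$, and the station of an ancestor $u$ is at distance $d+\iota(u)/m$. All other stations are at distance at least $d+2$. For each leaf and each of its $d$ proper ancestors $u$, place a driver at that leaf with range $d+\iota(u)/m$. Give it the costs (3) with head $\iota(u)$.

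This driver reaches exactly station $0$ and the ancestors' stations with numbers at most $\iota(u)$. Its request is therefore ascending, and $|R_v|\le d+1$. If $K$ maps implement the instance, then $K$ level functions serve all these requests, by part 2 of Proposition 1.

Choose a leaf with independent bits, each equal to $0$ with probability $1/e$. Call an ancestor *high* if the next bit is $0$, and *low* otherwise. Every low ancestor has a smaller number than every high ancestor. For a level function $h$, let $Y_h$ be the number of high ancestors whose requests at this leaf are served by $h$.

Suppose that $Y_h\ge s\ge1$, and let $\ell$ be the least level among the stations of these ancestors. Comparison with station $0$ gives $\ell\ge1$. The stations of all low ancestors have levels below $\ell$. Hence, walking down from the root, we meet at least $s$ ancestors of level at least $\ell$, and each of the first $s$ is followed by the bit $0$.

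For fixed $\ell$ this has probability at most $e^{-s}$, because the level of an ancestor is determined before the next bit is drawn. A union bound over $\ell$ gives

$$\mathbb E\,Y_h\le\sum_{s\ge1}\min\{1,Le^{-s}\}\le\int_0^\infty\min\{1,Le^{-x}\}\,dx=1+\ln L.$$

The expected number of high ancestors is $d/e$, and each of their requests is served by one of the $K$ functions. Hence $K(1+\ln L)\ge d/e$. ∎

The target of this tree instance is feasible, but it does not satisfy the stronger condition (1).

**Remark 3.** The Shenzhen example of [1] has four stations, and its coefficients $b_{vj}$ are proportional to $(0.35,0.1,0.2,0.15)$. We may therefore take $\kappa=3.5$. By Theorem 1, each of its fleets of 157 to 194 charging vehicles needs at most three maps under the cap $\Delta$, two under $4.5\Delta$, and one under $16.75\Delta$. The value of $\Delta$ depends on vehicle data that [1] does not report.

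## VI. Conclusion

We have quantified how much price discrimination among drivers a surge cap can force. For a given number of stations, the worst-case number of maps is inversely proportional to the number of price levels, up to rounding. For a given fleet size and reach, in the range of Corollary 1, the cap changes only a constant between $6/\pi^2$ and $1/(\ln2)^2$. On planar road networks, the number of maps is bounded independently of the fleet size.

Three questions remain open. We have not determined the leading constant when $d=O(\ln N)$ or when $dL$ is a fixed power of $N$. The two bounds of Theorem 4 differ by a factor of order $1+\ln L$. Finally, all our results concern exact tracking, and the trade-off may be different if a fixed relative error in the station counts is tolerated.

## References

[1] M. Maljkovic, G. Nilsson, and N. Geroliminis, "Hierarchical pricing game for balancing the charging of ride-hailing electric fleets," arXiv:2210.08496, 2022.

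[2] M. Maljkovic, G. Nilsson, and N. Geroliminis, "On finding the leader's strategy in quadratic aggregative Stackelberg pricing games," arXiv:2304.11615, 2023.

[3] A. Maddux, M. Maljkovic, N. Geroliminis, and M. Kamgarpour, "No-regret learning in Stackelberg games with an application to electric ride-hailing," arXiv:2504.03745, 2025.

[4] G. Demange and D. Gale, "The strategy structure of two-sided matching markets," *Econometrica*, vol. 53, 1985.

[5] A. Alkan, G. Demange, and D. Gale, "Fair allocation of indivisible goods and criteria of justice," *Econometrica*, vol. 59, 1991.

[6] A. Fiat, Y. Mansour, and L. Shultz, "Flow equilibria via online surge pricing," arXiv:1804.09672, 2018.

[7] H. Y. Ong, D. Freund, and D. Crapis, "Driver positioning and incentive budgeting with an escrow mechanism for ridesharing platforms," arXiv:2104.14740, 2021.

[8] Y. Jin and Y. Li, "Coarse price discrimination," arXiv:2611.29933, 2026.

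[9] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[10] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, vol. 13, 1970.

[11] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[13] Z. Füredi and J. Kahn, "On the dimensions of ordered sets of bounded degree," *Order*, vol. 3, 1986.

[14] P. Erdős, H. A. Kierstead, and W. T. Trotter, "The dimension of random ordered sets," *Random Struct. Algorithms*, vol. 2, 1991.

[15] D. Lewis, "Local $t$-dimension," arXiv:2005.12337, 2020.

[16] C. Biró, P. Hamburger, H. A. Kierstead, A. Pór, W. T. Trotter, and R. Wang, "Random bipartite posets and extremal problems," arXiv:2003.07935, 2020.

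[17] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott, "Maximum directed cuts in acyclic digraphs," *J. Graph Theory*, vol. 55, 2007.

[18] M. Charikar, K. Makarychev, and Y. Makarychev, "On the advantage over random for maximum acyclic subgraph," in *Proc. FOCS*, 2007.

[19] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[21] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

[22] G. Aloupis, J. Cardinal, S. Collette, S. Langerman, and S. Smorodinsky, "Coloring geometric range spaces," *Discrete Comput. Geom.*, vol. 41, 2009.
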